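# Root-n inference for regression on spectral embeddings of bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral embedding represents the nodes of a network by the leading eigenvectors of its adjacency matrix, and these vectors are often used as regressors. Their noise biases least squares, and existing root-$n$ theory for general network models requires an average degree above $\sqrt n$. Inference at bounded degree has remained open. In this paper, for sparse graphons of arbitrary rank, we show that the boundary for root-$n$ estimation is the Kesten–Stigum threshold. Above it, an estimator built from self-avoiding paths is asymptotically normal. Below it, the minimax rate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. For eigenvector centrality, the boundary is the appearance of the giant component. We also show that a correctly specified regression can be estimated at the root-$n$ rate at every constant degree.

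## 1. Introduction

Data on people, firms or documents often come with a network. A survey of students records grades and friendships, and a study of villages records loans and social ties. The position of a node in the network can predict its outcome, and it can confound the effect of other covariates.

A spectral embedding turns this position into features by reading off the node's entries in a few leading eigenvectors. The features then enter a regression. With one eigenvector, this is regression on eigenvector centrality [6]. With several, it is used to model network effects [13], to adjust for homophily [19] and to study mediation [8].

A standard model for such data is the sparse graphon. Each node has an unobserved type, pairs link independently with probabilities determined by their types, and the average degree is of order $d$. The empirical eigenvectors are noisy versions of the eigenfunctions of the graphon, with relative noise variance about $1/d$. Least squares inherits a bias of this order, which is negligible against the sampling error only if $d\gg\sqrt n$.

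This barrier runs through the recent theory. Le and Li [13] show that the validity of their inference changes at degree about $\sqrt n$, unless more is known about the network model. Li, Chakraborty and Lunde [15] reach sparser networks by down-sampling, at a slower rate. Cai [6] widens the confidence intervals for eigenvector centrality to cover the bias, and leaves estimation and inference under bounded degrees as an open question.

In this paper we answer that question for random designs. Scale the top eigenvalue of the graphon to one, and let $b$ be a lower bound on the moduli of the retained eigenvalues. If $db^2>1$, we construct a root-$n$ consistent, asymptotically normal estimator and a consistent estimator of its variance. No smoothness, low rank or linear model is assumed. If $d\to\infty$, however slowly, the estimator is equivalent to least squares on the noiseless eigenvectors.

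The condition $db^2>1$ is the Kesten–Stigum condition from community detection, and we show that it is sharp. When $db^2<1$, no estimator attains the root-$n$ rate uniformly. The loss is larger than every power of $\log n$ and smaller than every power of $n$. It disappears if the linear model is correct, or if the graphon has no other nonzero eigenvalues.

Our estimator never forms an eigenvector. It approximates the spectral projector by a polynomial and estimates each power without bias by a sum over paths. The coefficients of this polynomial can grow exponentially with its degree, so bounding the terms separately loses the rate. The main step is a variance bound that depends only on the size of the polynomial on a contour in the complex plane.

One caution applies throughout. The results are asymptotic, and the running time is a polynomial whose exponent grows near the threshold. We make no claim about performance on small networks.

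## 2. Preliminaries and previous work

**Definition 2.1 (A sparse graphon with node data).** Let $(\mathcal X,\pi)$ be a probability space and let $\kappa:\mathcal X^2\to[0,B]$ be symmetric and measurable. Let $T$ be the operator on $L^2(\pi)$ with kernel $\kappa$, scaled so that $\|T\|=1$. Let $V=(1,Y,W^\top)^\top:\mathcal X\to[-1,1]^{p+2}$ be measurable. For $0<d\le n/B$, draw types $\xi_1,\dots,\xi_n$ independently from $\pi$. Given the types, draw
$$A_{ij}=A_{ji}\sim\mathrm{Bernoulli}\big(d\,\kappa(\xi_i,\xi_j)/n\big),\qquad i<j,$$
independently, and set $A_{ii}=0$. We observe $A$ and $V(\xi_1),\dots,V(\xi_n)$.

Here $Y$ is the outcome and $W$ holds the covariates. The type includes any noise in them. We write $\langle f,g\rangle=\int fg\,\mathrm d\pi$, entrywise for vectors. The eigenvalues of $T$ are $1=\lambda_1\ge|\lambda_2|\ge\cdots$, with orthonormal eigenfunctions $\phi_j$ and $\phi_1\ge0$. Since $\kappa^2\le B\kappa$ and $\phi_1\le B\langle1,\phi_1\rangle$,
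$$\sum_j\lambda_j^2\le B,\qquad \langle1,\phi_1\rangle^2\ge1/B. \tag{2.1}$$
The expected average degree is within a constant factor of $d$.

**Assumption 2.1.** Fix $0<a<b\le1$ and $B\ge4$. No eigenvalue of $T$ has modulus in $(a,b)$. If $\Pi$ is the projector onto the eigenfunctions with $|\lambda_j|\ge b$, then the smallest eigenvalue of $\langle W,(I-\Pi)W^\top\rangle$ is at least $1/B$.

Let $\mathcal M$ be the class of models satisfying this assumption. The rank $K$ of $\Pi$ is at most $B/b^2$. Let $\mathcal M_1$ be the subclass with $K=1$; there we may take $b=1$.

### 2.1. Regression coefficients and path statistics

Our target is the coefficient $\beta$ of $W$ in the population least squares regression of $Y$ on $(W,\phi_1,\dots,\phi_K)$. On $\mathcal M_1$ we also consider the coefficient $\gamma$ of the centrality $\phi_1$. Put
$$G_l=\langle V,T^lV^\top\rangle,\qquad H=\langle V,\Pi V^\top\rangle .$$
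Then
$$\beta=(G_0-H)_{WW}^{-1}(G_0-H)_{WY},\qquad \gamma=\frac{H_{1Y}-H_{1W}\beta}{\sqrt{H_{11}}}. \tag{2.2}$$
By Assumption 2.1 and (2.1), these are Lipschitz functions of $(G_0,H)$ on the class, with bounded first and second derivatives in a fixed neighborhood of it. Statements about $\beta$ assume $p\ge1$.

The population residual is $Y^\perp=(I-\Pi)(Y-W^\top\beta)$. Let $\mathcal M^\circ$ be the subclass on which $TY^\perp=0$. It contains every model in which $\kappa$ has rank $K$. It also contains every correctly specified regression, meaning one whose error has mean zero given $W$ and the latent variables that enter $\kappa$.

For a class $\mathcal C$, let $\mathcal R_n(\beta,\mathcal C)=\inf_{\hat\beta}\sup_{\mathcal C}\mathbb E|\hat\beta-\beta|$, and similarly for $\gamma$. Our lower bounds use the two-point inequality: if two models are at Kullback–Leibler divergence at most $1/2$, the minimax risk is at least a quarter of the distance between their parameters.

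Let $\tilde A=nA/d$ and $(n)_v=n(n-1)\cdots(n-v+1)$. For $|f|,|g|\le1$, define
$$S_l(f,g)=\frac1{(n)_{l+1}}\sum_{i_0,\dots,i_l\ \mathrm{distinct}}f(\xi_{i_0})\tilde A_{i_0i_1}\cdots\tilde A_{i_{l-1}i_l}\,g(\xi_{i_l}). \tag{2.3}$$
Its mean is exactly $\langle f,T^lg\rangle$. Let $S_l$ be the matrix obtained as $f$ and $g$ range over the coordinates of $V$. For a polynomial $q(z)=\sum_lc_lz^l$, write $S(q)=\sum_lc_lS_l$.

Section 3 states the results. Section 4 treats the simple case $\mathcal M^\circ$. Sections 5 and 6 treat the general case above and below the threshold.

### 2.2. Relation to previous work

Besides [6, 13, 15], least squares on spectral embeddings is analyzed in [8] for sufficiently dense low-rank networks. A measurement-error correction for networks of growing degree appears in [19]. In [16] the regression sample is a vanishing fraction of the network. To our knowledge, none of these works gives root-$n$ inference for spectral regressors at bounded degree.

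At bounded degree, self-avoiding and nonbacktracking paths detect communities down to the Kesten–Stigum threshold [5, 9, 17]. Closest to our setting, Abbe, Li and Sly [1] consistently estimate the part of a general graphon that lies above this threshold. Limit theorems for counts of fixed subgraphs are given in [3].

Several of our tools are borrowed. Kong and Valiant [12] combine polynomial approximation with unbiased chain statistics for covariance functionals. The orthogonal expansion in Lemma 5.1 is of the kind introduced by Janson and Nowicki [10]. Comparing two fitted models through an interpolating polynomial follows Wu and Yang [21]. The lower bound uses moment matching as in [14], an expansion of the tree posterior as in [20], and a coupling of graph and tree as in [18]. We also use the following two results.

**Theorem 2.1 (Koltchinskii and Giné [11]).** *Let $T_n$ have entries $\kappa(\xi_i,\xi_j)/n$ off the diagonal and zeros on it. After padding with zeros and optimal matching, the $\ell_2$ distance between the spectra of $T_n$ and $T$ tends to zero almost surely.*

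**Theorem 2.2 (Evans, Kenyon, Peres and Schulman [7]).** *Broadcast a fair sign from the root of a tree, with independent symmetric flips along the edges. The mutual information between the root sign and the signs at depth $r$ is at most the sum of its mutual informations with each of them.*

Suppose the tree has Poisson$(d)$ offspring and the correlation along an edge is $\lambda$. Theorem 2.2 and Pinsker's inequality then bound the second moment of the posterior mean of the root by $2(d\lambda^2)^r$.

Constants $c,C>0$ may depend on $a,b,B,p$ and on a lower bound $d_0$ for $d$, or on $d$ itself when it is fixed. All bounds are for sufficiently large $n$.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $d$ | degree parameter |
| $(a,b)$ | gap between discarded and retained eigenvalues |
| $\Pi$, $K$ | retained spectral projector and its rank |
| $G_l$, $H$ | $\langle V,T^lV^\top\rangle$, $\langle V,\Pi V^\top\rangle$ |
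| $S_l$, $S(q)$ | unbiased estimators of $G_l$, $\langle V,q(T)V^\top\rangle$ |
| $\mathcal M_1$, $\mathcal M^\circ$ | models with $K=1$, models with $TY^\perp=0$ |

## 3. Main results

We first define the estimator. Suppose $d\ge d_0>1/b^2$, and replace $a$ by $\max(a,d_0^{-1/2})$. Let $\delta=(b-a)/5$, and let $\Omega(\rho)$ be the closed $\rho$-neighborhood in $\mathbb C$ of
$$\{|z|\le a\}\cup[-1,-b]\cup[b,1].$$
The set $\Omega(2\delta)$ consists of a disc and two outer convex pieces, all disjoint. Let $\chi$ be zero on the disc and one on the outer pieces. By Runge's theorem and symmetry, some real polynomial $q_*$ is within $1/10$ of $\chi$ on $\Omega(2\delta)$. Put
$$q_m=\sum_{j=m+1}^{2m+1}\binom{2m+1}{j}q_*^j(1-q_*)^{2m+1-j}.$$
On the disc, $|q_m|\le2^{2m+1}(0.11)^{m+1/2}$. The same bound holds for $|1-q_m|$ on the outer pieces. Hence
$$\deg q_m\le Cm,\qquad \sup_{\Omega(2\delta)}|q_m-\chi|\le2^{-m}. \tag{3.1}$$
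By Cauchy's estimate, the coefficients of $q_m$ are at most $C^m$ in modulus.

Set $m_n=\lceil\log_2n\rceil$ and $\hat H=S(q_{m_n})$. Define $\hat\beta$ and $\hat\gamma$ by substituting $(S_0,\hat H)$ in (2.2). We set them to zero if they are undefined, and project them onto a fixed ball that contains all possible parameter values in its interior.

**Theorem 3.1.** *Let $d_0b^2>1$. The following hold uniformly over $\mathcal M$ and $d_0\le d\le n/B$.*

1. *$\mathbb E|\hat\beta-\beta|^2\le C/n$.*
2. *There are bounded matrices $\Sigma_n$ such that the bounded Lipschitz distance between the law of $\sqrt n(\hat\beta-\beta)$ and $N(0,\Sigma_n)$ tends to zero.*
3. *There is a statistic $\hat\Sigma$ with $\hat\Sigma-\Sigma_n\to0$ in probability.*

*On $\mathcal M_1$ the same holds for $(\hat\beta,\hat\gamma)$ whenever $d_0>1$. The conclusions also hold for a randomized polynomial-time version that does not use $d$.*

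Wald intervals are therefore asymptotically valid for every coordinate whose limiting variance stays bounded away from zero.

**Theorem 3.2.** *Fix a model in $\mathcal M$. Let $\beta^{\mathrm{or}}$ be the coefficient of $W$ in the least squares regression of the outcomes on $W$ and the $K$ leading eigenvectors of $\mathbb E[A\mid\xi]$. If $d\to\infty$, then $\sqrt n(\hat\beta-\beta^{\mathrm{or}})\to0$ in probability. The same holds for $\gamma$ on $\mathcal M_1$, with the eigenvector scaled to norm $\sqrt n$.*

**Theorem 3.3.** *Fix $d>0$ with $db^2<1$. Then*
$$n^{-1/2}\exp\Big(\frac{c\log n}{\log\log n}\Big)\le\mathcal R_n(\beta,\mathcal M)\le n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).$$
*If $d<1$, the same bounds hold for $\mathcal R_n(\gamma,\mathcal M_1)$.*

For centrality the threshold is thus $d=1$, which is where the giant component appears [4].

**Remark (A special case).** Let $\kappa\equiv1$, let there be no covariates, and let $Y$ have mean $\gamma$ and variance $\sigma^2$. For fixed $d>1$, the limiting variance of $\sqrt n(\hat\gamma-\gamma)$ is
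$$\sigma^2\,\frac{d}{d-1}+\gamma^2\,\frac{d+1}{2(d-1)^3}. \tag{3.2}$$
This tends to the oracle variance $\sigma^2$ as $d\to\infty$ and diverges as $d\downarrow1$.

**Theorem 3.4.** *For every $d_0>0$ and $d_0\le d\le n/B$, we have $\mathcal R_n(\beta,\mathcal M^\circ)\asymp n^{-1/2}$. The upper bound also holds for $\gamma$ over the models in $\mathcal M^\circ\cap\mathcal M_1$ with $|\gamma|\ge1/B$. For $d\le1$,*
$$\mathcal R_n(\beta,\mathcal M^\circ)\ge c\min\{1,(nd)^{-1/2}\},$$
*with $c$ absolute. Hence the root-$n$ rate is unattainable when $d\to0$.*

### 3.1. Limitations of the analysis

The gap $(a,b)$ is an input to our estimators, and the node data are assumed bounded. The design is random, as in [15]; we do not treat the fixed design of [13]. The estimators in Theorems 3.3 and 3.4 use $d$, and for them we prove rates only. Finally, Theorem 3.3 is a worst-case statement. Theorem 3.4 shows that many models below the threshold are easier.

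## 4. The correctly specified case

Here paths of bounded length suffice. We begin with a counting bound that is also needed later.

Write (2.3) as $\sum_PX_P$, a sum over paths $P$. If $(l+1)^2\le n$, then $|X_P|\le2n^{-1}d^{-l}\prod_{ij\in P}A_{ij}$. Consider $k$ paths of lengths $l_1,\dots,l_k$ whose union has $e$ distinct edges, and define their *weight* to be
$$n^{-k}d^{-\sum_jl_j}(Bd/n)^e.$$
Any product of mixed moments in which each $X_{P_j}$ occurs once is at most $2^k$ times the weight in modulus. This also holds conditionally on the types. Families of paths on disjoint node sets are independent.

**Lemma 4.1.** *Fix $k$, and let $d\ge d_0>0$ and $l_1,\dots,l_k\le m$, where $m\ge1$. The total weight of the $k$-tuples whose union has at most $h$ components is at most $\exp(Cm^2)\,n^{h-k}$. If $d\ge1$ and two of the paths must share an edge, the bound gains a factor $1/d$.*

*Proof.* There are at most $(k(m+1))^{k(m+1)}$ patterns of coincidences among the nodes. A pattern with $v$ nodes and $h'\le h$ components has at most $n^v$ labelings, and $v-h'\le e\le\sum_jl_j$. Since $Bd/n\le1$, it contributes at most
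$$n^{h'-k}B^{v-h'}d^{\,v-h'-\sum_jl_j}.$$
The exponent of $d$ lies in $[-km,0]$. It is at most $-1$ if an edge is shared. ∎

Taking $k=2$ and $h=1$ gives $\mathbb E\|S_l-G_l\|^2\le C/n$ for each fixed $l$.

Given a class, an integer $L$ and $\rho\ge1$, a *moment fit* is a model in the class that minimizes $\max_{l\le L}\rho^{-l}\|S_l-G_l\|$ to within $1/n$. It can be chosen measurably from a countable subfamily with dense moments. We mark its quantities with a prime. By the triangle inequality,
$$D:=\max_{l\le L}\rho^{-l}\|G_l-G_l'\|\le2\max_{l\le L}\rho^{-l}\|S_l-G_l\|+1/n. \tag{4.1}$$

*Proof of Theorem 3.4.* Take a moment fit in $\mathcal M^\circ$ with $L=4\lfloor B/b^2\rfloor$ and $\rho=1$, so that $\mathbb ED\le Cn^{-1/2}$. Let
$$q(z)=\prod_\mu(1-z/\mu)^2,$$
where $\mu$ runs over the retained eigenvalues of both $T$ and $T'$. This polynomial has degree at most $L$ and bounded coefficients.

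We have $q(T)\Pi=0$, $q(T)Y^\perp=Y^\perp$ and $\langle W,Y^\perp\rangle=0$. Therefore
$$\langle W,q(T)Y\rangle=\langle W,q(T)W^\top\rangle\beta .$$
The same equation holds in the fitted model, with the same $q$, and the coefficients of the two equations differ by at most $CD$. Also $q(T)\succeq(1-a/b)^L(I-\Pi)$, so the matrix on the right has a bounded inverse. Thus $|\beta-\beta'|\le CD$.

For $\gamma$, fit within the stated subclass and put $F=Y-W^\top\beta$. Then $TF=\gamma\phi_1$, so $\gamma^2=\langle F,TF\rangle$. Moreover $\langle1,TF\rangle$ has the sign of $\gamma$ and modulus at least $B^{-3/2}$. Both quantities change by at most $CD$ between the two models, so $|\gamma-\gamma'|\le CD$.

For the lower bounds, let $W$ consist of independent fair signs. First take $\kappa\equiv1$, and let $Y$ be a sign with $\mathbb E[Y\mid W]=tW_1$. Then $\beta_1=t$, and the divergence from $t=0$ is at most $nt^2$. This gives $cn^{-1/2}$.

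Next let $Y$ be an independent fair sign, and take $\kappa=\phi\otimes\phi$ with
$$\phi=\frac{1+W_1/2+tY}{\sqrt{5/4+t^2}},\qquad0\le t\le1/4.$$
This model is in $\mathcal M^\circ$ and has $\beta_1=-t/(2+2t^2)$. The law of the node data does not depend on $t$. For $d\le1$, each pair of nodes contributes at most $Cdt^2/n$ to the divergence from $t=0$. Take $t=c\min\{1,(nd)^{-1/2}\}$. ∎

## 5. Analysis above the threshold

We need three ingredients:

1. A bound on the bias of $\hat H$. By (3.1), it is $O(1/n)$.
2. A variance bound that does not grow with the degree of the polynomial.
3. A limit theorem for polynomials of fixed degree, which follows from Lemma 4.1.

The next lemma supplies the second.

**Lemma 5.1.** *Let $\Omega\subset\mathbb C$ be a finite union of disjoint compact convex sets that contains $\operatorname{spec}(T)\cup\{0\}$. Suppose that every $z\in\partial\Omega$ is at distance at least $\delta$ from $\operatorname{spec}(T)\cup\{0\}$ and satisfies $d|z|^2\ge1+\delta$. Let $(L+1)^2\le n$. There is a random variable $\Delta$ with $\mathbb E\Delta^2\le C/n$ such that, simultaneously for all polynomials $q$ of degree at most $L$,*
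$$\|S(q)-\langle V,q(T)V^\top\rangle\|\le\Delta\,\max_{\partial\Omega}|q|.$$
*Here $C$ depends only on $B,p,\delta$ and the length of $\partial\Omega$.*

*Proof.* It suffices to treat one entry, with functions $f$ and $g$.

*Expansion into blocks.* Write $\tilde A_{ij}=\kappa(\xi_i,\xi_j)+\bar A_{ij}$. Given the types, the noise variables $\bar A_{ij}$ are independent and centered, with variance at most $(n/d)\kappa(\xi_i,\xi_j)$.

Expand the product in (2.3), so that each edge carries either $\kappa$ or noise. At each node that meets no noise edge, split the resulting function into its integral over that node's type and its centered part.

Call the maximal runs of noise edges and the individual centered nodes *blocks*. The term with no blocks is $\langle f,T^lg\rangle$. Every other term has $r\ge1$ node-disjoint blocks, in order, with $s_1,\dots,s_r\ge0$ edges. Put $|s|=\sum_js_j$. The blocks contain $v=r+|s|$ nodes, and all other nodes have been integrated out.

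There are $k_0\ge0$ edges before the first block, $k_j\ge1$ edges between blocks $j$ and $j+1$, and $k_r\ge0$ edges after the last block. Thus $l=|s|+\sum_jk_j$. Let $\kappa_k$ be the kernel of $T^k$, and let $x_j,y_j$ be the types of the first and last nodes of block $j$. Each labeling of the blocks extends to $(n)_{l+1}/(n)_v$ labelings of the path, so the term equals
$$\frac1{(n)_v}\sum_{\text{labelings}}\mathcal Z\Big[(T^{k_0}f)(x_1)\prod_{j<r}\kappa_{k_j}(y_j,x_{j+1})\,(T^{k_r}g)(y_r)\Big]\prod_{\text{noise edges}}\bar A_{ij}. \tag{5.1}$$
Here $\mathcal Z$ centers in the type of each one-node block. The normalization in (5.1) does not depend on the $k_j$, which allows us to sum over them.

*Summing the gaps.* For $|z|>1$, put
$$\kappa^z(x,y)=\sum_{k\ge1}z^{-k}\kappa_k(x,y)=\frac{\kappa(x,y)+\langle\kappa(x,\cdot),(z-T)^{-1}\kappa(\cdot,y)\rangle}{z},$$
$$f^z=\sum_{k\ge0}z^{-k}T^kf=f+\int\kappa^z(\cdot,y)f(y)\,\pi(\mathrm dy).$$
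The right sides are holomorphic off $\operatorname{spec}(T)\cup\{0\}$. On $\partial\Omega$ they are bounded by a constant, uniformly in $x$ and $y$.

For every $l\ge0$, the coefficient of $z^l$ in $q$ is $(2\pi i)^{-1}\oint q(z)z^{-l-1}\mathrm dz$, over a large circle. Insert this in (5.1), sum over the $k_j$, and deform the circle to $\partial\Omega$. The error in the entry becomes
$$\frac1{2\pi i}\oint_{\partial\Omega}q(z)Z(z)\,\mathrm dz,$$
where
$$Z(z)=\sum_{\substack{r\ge1,\ s\\ v\le L+1}}\frac{z^{-|s|-1}}{(n)_v}\sum_{\text{labelings}}\mathcal Z\Big[f^z(x_1)\prod_{j<r}\kappa^z(y_j,x_{j+1})\,g^z(y_r)\Big]\prod_{\text{noise edges}}\bar A_{ij}. \tag{5.2}$$
The function $Z$ does not depend on $q$. On $\partial\Omega$, the factor $\mathcal Z[\cdots]$ is at most $C^r$ in modulus.

*Second moment.* Two labeled terms of (5.2) with different sets of noise edges are orthogonal, by conditioning on the types. Suppose they have the same noise edges, but some node is a one-node block in only one of them. That node does not occur in the other term, so integrating over its type gives zero.

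The terms therefore fall into mutually orthogonal groups. Within a group they differ only in the order and orientation of the blocks, so a group has at most $r!\,2^r$ members. Since the blocks are node-disjoint and $\|T\|=1$,
$$\mathbb E\prod_{\text{noise edges}}\bar A_{ij}^2\le\prod_j(n/d)^{s_j}\langle1,T^{s_j}1\rangle\le(n/d)^{|s|}.$$
Apply the Cauchy–Schwarz inequality within each group, and use $(n)_v\ge n^v/2$. For $z\in\partial\Omega$ we obtain
$$\mathbb E|Z(z)|^2\le\sum_{r=1}^{L+1}r!\Big(\frac Cn\Big)^r\Big(\sum_{s\ge0}(d|z|^2)^{-s}\Big)^r\le\sum_{r\le\sqrt n}r!\Big(\frac{C'}n\Big)^r\le\frac{2C'}n. \tag{5.3}$$
Take $\Delta$ to be the sum over entries of $(2\pi)^{-1}\oint_{\partial\Omega}|Z(z)|\,|\mathrm dz|$. ∎

The threshold enters through the geometric series in (5.3). The contour must separate the retained eigenvalues from the rest while staying outside the disc of radius $d^{-1/2}$.

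### 5.1. Derivation of the limit law

*Proof of Theorem 3.1.* Since $da^2\ge1$, Lemma 5.1 applies with $\Omega=\Omega(\delta)$ and $L=\deg q_{m_n}$. Together with (3.1), it gives $\mathbb E\|\hat H-H\|^2\le C/n$. The estimators are bounded, and they are Lipschitz in $(S_0,\hat H)$ near $(G_0,H)$. Part 1 follows.

*Normality.* Let $\hat\Theta_m$ list the entries of $(S_0,S(q_m))$. Put $U_{n,m}=\sqrt n(\hat\Theta_m-\mathbb E\hat\Theta_m)$ and $\Psi_{n,m}=\operatorname{Cov}(U_{n,m})$. These matrices are bounded. Applying Lemma 5.1 to $q_m-q_{m_n}$ gives, for $m\le m_n$,
$$\mathbb E|U_{n,m}-U_{n,m_n}|^2\le C4^{-m},\qquad\|\Psi_{n,m}-\Psi_{n,m_n}\|\le C2^{-m}. \tag{5.4}$$

A joint cumulant of $X_{P_1},\dots,X_{P_k}$ vanishes unless the union of the paths is connected. For fixed $m$, Lemma 4.1 therefore bounds the cumulants of $U_{n,m}$ of order $k\ge3$ by $O(n^{1-k/2})$, uniformly over the class.

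Along any sequence of models on which $\Psi_{n,m}$ converges, the method of moments gives a normal limit. Hence the distance between the law of $U_{n,m}$ and $N(0,\Psi_{n,m})$ tends to zero uniformly. Letting $m\to\infty$ in (5.4) gives the same for $U_{n,m_n}$. The bias is $O(1/n)$, so the delta method proves part 2, with $\Sigma_n=J\Psi_{n,m_n}J^\top$ and $J$ the Jacobian of (2.2).

*Variance estimation.* Take $m=\lceil\log\log n\rceil$. Let $S$ and $S'$ be two statistics of the form (2.3), with lengths at most $Cm$. Split $SS'=O+wQ$. Here $O$ is the sum over pairs of paths that share a node, and $w=1-O(m^2/n)$ is the fraction of pairs that are node-disjoint. Then $\mathbb EQ=\mathbb ES\,\mathbb ES'$, so
$$n(SS'-Q)=nO-n(1-w)Q$$
is unbiased for $n\operatorname{Cov}(S,S')$.

The variance of $O$ involves only connected quadruples of paths. That of $Q$ involves only quadruples with at most three components. By Lemma 4.1, the displayed statistic has variance at most $\exp(Cm^2)/n$.

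Combining these statistics bilinearly with the coefficients of $q_m$ estimates $\Psi_{n,m}$ with error $O_P(\exp(Cm^2)n^{-1/2})=o_P(1)$. Now (5.4) and the plug-in estimate of $J$ prove part 3.

*Unknown $d$.* For even $l$, the quantity $\hat d=d\,S_l(1,1)^{1/l}$ is a function of $A$ alone. By (2.1), $\mathbb ES_l(1,1)\in[1/B,1]$. For a large fixed $l$, Lemma 4.1 then gives $|d/\hat d-1|\le\delta/2$ with probability at least $1-C/n$.

Using $\hat d$ in place of $d$ replaces $q_m(z)$ by $q_m(zd/\hat d)$. On this event the new polynomial is within $2^{-m}$ of $\chi$ on $\Omega(\delta)$, and its coefficients are at most $C^m$. Lemma 5.1 holds for all polynomials simultaneously, so $\hat H$ changes by at most $C(1+\Delta)/n$. The bounds for the variance estimator are also uniform over such polynomials.

*Computation.* We use color coding [2], as in [9]. Color the nodes independently with $L+1$ colors. The sum in (2.3) over paths with distinct colors is computed by dynamic programming over color sets, in time $2^L\operatorname{poly}(n)$. Divide it by the probability that a given path has distinct colors, which is at least $\exp(-L-1)$.

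The result is conditionally unbiased for $S_l(f,g)$ and is bounded by $\exp(L+1)S_l(1,1)$. Its second moment is at most $C^L$, by Lemma 5.1. Since $L=O(\log n)$, averaging polynomially many colorings makes the error in $\hat H$ of order $1/n$ in $L^2$. The statistics $Q$ are computed in the same way. ∎

*Derivation of (3.2).* By (5.3), the terms of (5.2) with $r\ge2$ contribute $O(n^{-2})$ to the variance, and $q_{m_n}$ may be replaced by $\chi$. Here $1^z=z/(z-1)$ and $(Y-\gamma)^z=Y-\gamma$.

Taking the residue at $z=1$, a block with $s\ge1$ edges has coefficient $1-s$ in $\hat H_{11}$. Hence
$$n\operatorname{Var}\hat H_{11}\to2\sum_{s\ge1}(s-1)^2d^{-s}=\frac{2(d+1)}{(d-1)^3}.$$
In $\hat H_{1Y}-\gamma\hat H_{11}$, every block has coefficient one, which gives $\sigma^2\sum_{s\ge0}d^{-s}$. The two statistics are uncorrelated, and the delta method yields (3.2).

### 5.2. Derivation of the oracle property

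*Proof of Theorem 3.2.* Identify functions with their vectors of sample values, and write $\langle f,g\rangle_n=n^{-1}\sum_if(\xi_i)g(\xi_i)$. We have $\mathbb E[A\mid\xi]=dT_n$. By Theorem 2.1, with probability tending to one the leading rank-$K$ projector of $T_n$ is $\chi(T_n)$, and $\|(z-T_n)^{-1}\|\le2/\delta$ on $\partial\Omega(\delta)$. The oracle is then (2.2) evaluated at $S_0$ and $H^{\mathrm{or}}=\langle V,\chi(T_n)V^\top\rangle_n$.

For a bounded function $h$, conditioning on $\xi_i$ gives
$$\mathbb E\,|(Th)(\xi_i)-(T_nh)_i|^2\le C\|h\|_\infty^2/n. \tag{5.5}$$
Take $h=(z-T)^{-1}g=g^z/z$. Then $(z-T_n)^{-1}g-h=(z-T_n)^{-1}(T_nh-Th)$. It follows that
$$\oint_{\partial\Omega(\delta)}\big|\langle f,(z-T_n)^{-1}g\rangle_n-\langle f,(z-T)^{-1}g\rangle\big|\,|\mathrm dz|=O_P(n^{-1/2}).$$
Integrate the difference against $\chi-q_m$, and use (5.4) for $\hat H$. This gives
$$\hat H-H^{\mathrm{or}}=S(q_m)-\langle V,q_m(T_n)V^\top\rangle_n+2^{-m}O_P(n^{-1/2})+O(1/n),$$
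where the $O_P$ term is uniform in $m\le m_n$.

For fixed $l$, walks with a repeated node form an $O(1/n)$ fraction of all walks. Thus $\langle f,T_n^lg\rangle_n=\mathbb E[S_l(f,g)\mid\xi]+O(1/n)$. Given the types, two paths are correlated only if they share an edge, so Lemma 4.1 gives
$$\mathbb E\operatorname{Var}(S_l(f,g)\mid\xi)=O(1/(nd)).$$
The first difference on the right is therefore $o_P(n^{-1/2})$ for each fixed $m$. Let $m\to\infty$. ∎

**Remark.** In [6] the outcomes are generated from the leading eigenvector of $T_n$ instead of $\phi_1$. For $d\ge d_0>1$, the root-$n$ rate carries over. By (5.5), Theorem 2.1 and the Davis–Kahan inequality, the two outcome vectors differ by $O_P(1)$ in Euclidean norm. The entries of $\hat H$ in (2.2) that involve $Y$ have the form $n^{-1}\sum_iw_iY_i$, with weights not depending on the outcomes. Applying Lemma 5.1 with $Y$ replaced by an independent fair sign gives $\mathbb E\sum_iw_i^2\le Cn$. So these entries, like those of $S_0$, change by $O_P(n^{-1/2})$.

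## 6. Analysis below the threshold

Throughout this section $d$ is fixed, and $a$ has its original value.

### 6.1. Derivation of the upper bound

Let $k=\lceil2\log n/\log\log n\rceil$, so that $k^k\ge n$. Take a moment fit with $L=3k+2\lceil B/b^2\rceil$ and $\rho=2+2/\sqrt d$. Lemma 5.1 applies to the disc of radius $\rho$. Using it for the monomials, together with (4.1), gives $\mathbb ED\le Cn^{-1/2}$.

We construct one polynomial that approximates the projectors of both models. Let
$$\psi(z)=z^k\prod_\mu(z-\mu),$$
where $\mu$ runs over the $k$ discarded eigenvalues of largest modulus of each of $T$ and $T'$, padded with zeros. On the outer pieces of $\Omega(\delta)$ we have $|\psi|\ge(4\delta)^{3k}$.

Let $\mu_1,\dots,\mu_{K+K'}$ be the retained eigenvalues of the two models, and let $h$ be the Hermite interpolant of $1/\psi$ at these points. Its coefficients in Newton form are
$$\frac1{2\pi i}\oint\frac{\mathrm dz}{\psi(z)(z-\mu_1)\cdots(z-\mu_j)},$$
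with the integral taken around the outer pieces. They are at most $C^k$ in modulus.

Thus $q=\psi h$ has degree at most $L$ and coefficients at most $C^k$. It equals one at the retained eigenvalues of both models and zero at the next $k$ of each. By (2.1), all remaining eigenvalues have modulus at most $\sqrt{B/k}$, and there $|q|\le C^kk^{-k/2}$. Consequently
$$\|H-H'\|\le C^k\big(D+k^{-k/2}\big).$$
Since (2.2) is Lipschitz, this proves the upper bounds in Theorem 3.3. ∎

### 6.2. Derivation of the lower bound

We build a network in which a certain function of the latent type affects the coefficient but is almost unpredictable from the graph. The outcome is then perturbed in the direction of that function.

Let $N=\lfloor c_1\log n/\log\log n\rfloor$, with $c_1$ a small constant, so that $N^N\le n^{c_1}$. Put $\eta=N^{-4N}$ and $t_j=j/N^3$ for $j<N$. There are two cases.

- **Case 1: $d<1$.** Put $t_N=1/N^2$ and $\lambda=1$.
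- **Case 2: $1\le d<1/b^2$.** Fix $\lambda\in(b,d^{-1/2})$ and put $t_N=\lambda$.

In both cases $d\lambda^2<1$. Write $\tau=\sum_jt_j$. Both $\tau$ and $d\tau^2$ are bounded above by a constant less than one.

Each node has a uniform sign vector $s\in\{\pm1\}^N$, and
$$\kappa(s,s')=\frac1\omega\Big(1+\eta\sum_j(s_j+s_j')+\sum_jt_js_js_j'\Big), \tag{6.1}$$
where $\omega$ makes $\|T\|=1$. In the orthonormal basis $1,s_1,\dots,s_N$ of its range, $\omega T$ is $\operatorname{diag}(1,t_1,\dots,t_N)$ plus a perturbation of norm $\eta\sqrt N$. Hence $1\le\omega\le1+\eta\sqrt N$ and $0\le\kappa\le4$. The gap condition holds, with $K=1$ in Case 1 and $K=2$ in Case 2.

Define $\nu_j=\prod_{i\ne j}(t_j-t_i)^{-1}$. Then $|\nu|_1\le N^{3N}$, and
$$\sum_j\frac{\nu_j}{z-t_j}=\prod_j\frac1{z-t_j}. \tag{6.2}$$
Expanding both sides in powers of $1/z$ gives
$$\sum_j\nu_jt_j^l=0\quad(l<N-1),\qquad0\le\sum_j\nu_jt_j^l\le\tau^{l-N+1}\quad(l\ge N-1). \tag{6.3}$$

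**Lemma 6.1.** *We have $|\langle1,\Pi(\nu\cdot s)\rangle|\ge c\,\eta\lambda^{-N}$.*

*Proof.* Expand the resolvent of $\omega T$ to first order in $\eta$, on a fixed contour around the retained eigenvalues. This gives
$$\langle1,\Pi s_j\rangle=\frac\eta{2\pi i}\oint\frac{\mathrm dz}{(z-1)(z-t_j)}+O(\eta^2N).$$
The main term is $\eta/(1-t_j)$ if $t_j$ is discarded and zero if it is retained. After summing against $\nu$, the error is $O(\eta^2N|\nu|_1)=o(\eta)$.

In Case 1, (6.2) shows that the main terms sum to $\eta\prod_j(1-t_j)^{-1}\ge\eta$. In Case 2 they sum to
$$\eta\Big(\prod_j(1-t_j)^{-1}-\frac{\nu_N}{1-\lambda}\Big).$$
The product is bounded, while $\nu_N\ge\lambda^{1-N}$. ∎

We next bound how well $\nu\cdot s$ can be predicted, first from one generation of a tree, then from the tree, and finally from the graph.

**Lemma 6.2.** *Let $s$ be uniform on $\{\pm1\}^N$. Given $s$, observe a Poisson process with intensity $(1+s\cdot u)\Lambda$, where $\Lambda$ is a finite measure and $u$ is a vector function with $|u|_1\le1$. Suppose $x=\int|u|_1^2\,\mathrm d\Lambda\le1$. The posterior mean $\bar s$ satisfies, for every $g\in\mathbb R^N$,*
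$$\mathbb E(g\cdot\bar s)^2\le\int(g\cdot u)^2\,\mathrm d\Lambda+C|g|_1^2x^2,$$
*with $C$ absolute.*

*Proof.* Assume $|g|_1=1$. Let $\mathbb E_0$ refer to the Poisson process with intensity $\Lambda$, and let $\ell_s$ be the likelihood ratio. Let $Z$ and $U$ be the averages over $s$ of $\ell_s$ and $(g\cdot s)\ell_s$. Then $|U|\le Z$ and $\mathbb E(g\cdot\bar s)^2=\mathbb E_0[U^2/Z]$.

For $k=2,3$,
$$\mathbb E_0\prod_{i\le k}\ell_{s^i}=\exp\int\Big(\prod_{i\le k}(1+s^i\cdot u)-1-\sum_{i\le k}s^i\cdot u\Big)\mathrm d\Lambda .$$
The exponent is at most $4x$ in modulus. Each of its terms is multilinear in two or three of the $s^i$. Expand the exponential to first order and average over the signs. This shows that $\mathbb E_0Z^2$ and $\mathbb E_0Z^3$ are both $1+O(x^2)$. It also shows that $\mathbb E_0U^2$ and $\mathbb E_0[U^2Z]$ are both $\int(g\cdot u)^2\mathrm d\Lambda+O(x^2)$. Finally,
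$$\frac{U^2}Z=2U^2-U^2Z+\frac{U^2(Z-1)^2}Z\le2U^2-U^2Z+Z(Z-1)^2 .$$
Take expectations and use $\mathbb E_0Z=1$. ∎

Consider the branching process with a uniform root in which a node of type $s$ has a Poisson number of children of each type $s'$, with mean $2^{-N}d\,\kappa(s,s')$. Its *depth-$r$ observation* is the tree up to depth $r$, with the types shown at depth $r$ only. Let $\bar s$ be the posterior mean of the root given this observation, and put $\Phi_r(g)=\mathbb E(g\cdot\bar s)^2$.

**Lemma 6.3.** *For some $R\le CN\log N$, we have $\Phi_R(\nu)\le C\eta^2d^N$.*

*Proof.* Let $P_r$ be the law of the depth-$r$ observation. Given the root type $s$, the depth-$(r+1)$ observation is a Poisson process of depth-$r$ observations. Since (6.1) is affine in $s'$, its intensity is $(1+s\cdot u)\Lambda$, where
$$\Lambda=\frac d\omega\Big(1+\eta\sum_i\bar s_i\Big)P_r,\qquad u_j=\frac{\eta+t_j\bar s_j}{1+\eta\sum_i\bar s_i}.$$
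Here $|u|_1\le1$. Put $d_*=d/(1-\eta N)$, $x_r=\int|u|_1^2\,\mathrm d\Lambda$ and $y_r=\max_j\mathbb E\bar s_j^2$. Minkowski's inequality gives
$$\sqrt{x_r}\le\sqrt{d_*}\,(\eta N+\tau\sqrt{y_r}). \tag{6.4}$$
Write $tg=(t_jg_j)_j$. Whenever $x_r\le1$, Lemma 6.2 and $\mathbb E\bar s=0$ give
$$y_{r+1}\le x_r+Cx_r^2, \tag{6.5}$$
$$\Phi_{r+1}(g)\le d_*\eta^2\Big(\sum_jg_j\Big)^2+d_*\Phi_r(tg)+C|g|_1^2x_r^2. \tag{6.6}$$

Since $d_*\tau^2$ is bounded away from one, (6.4) and (6.5) yield constants $y_*>0$ and $\theta<1$ such that
$$y_r\le y_*\quad\Longrightarrow\quad\sqrt{y_{r+1}}\le\theta\sqrt{y_r}+C\eta N\le\sqrt{y_*}.$$

We claim that $y_{r_0}\le y_*$ for a constant $r_0$. In Case 1, $\tau\to0$, so $y_1\to0$.

In Case 2, $\kappa$ is uniformly within $o(1)$ of $1+\lambda s_Ns_N'$. Up to any fixed depth, the two typed branching processes are therefore within $o(1)$ in total variation. This changes each $\mathbb E\bar s_j^2$, which is one minus a minimum mean squared error, by $o(1)$ uniformly in $j$. Under the second kernel, coordinate $N$ is the broadcast process of Theorem 2.2 and the other coordinates are independent noise. Hence $y_r\le2(d\lambda^2)^r+o(1)$ for fixed $r\ge1$, which proves the claim.

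It follows that $x_r\le C\eta^2N^2$ for all $r\ge r_1$, where $r_1=O(\log(1/\eta))$. Iterate (6.6) for $k$ more steps, starting from $g=\nu$. This gives
$$\Phi_{r_1+k}(\nu)\le\eta^2\sum_{l\ge0}d_*^{\,l+1}\Big(\sum_j\nu_jt_j^l\Big)^2+C|\nu|_1^2\big(\eta^4N^4+(d_*\tau^2)^k\big).$$
By (6.3), the first term is at most $C\eta^2d^N$. Choose $k=O(\log(1/\eta))$ so that $(d_*\tau^2)^k\le\eta^4$. The second term is then at most $C\eta^2N^{4-2N}\le\eta^2d^N$. ∎

We now add the node data. Let $W_1$ be Bernoulli$(1/2)$ and let the other covariates be fair signs, all independent of each other and of $(s,Y)$. Let $Y$ be a sign with
$$\mathbb E[Y\mid s]=\varepsilon\,\nu\cdot s .$$
Call the law of the data $\mathbb P_\varepsilon$, and write $s^{(i)}$ for the sign vector of node $i$.

**Lemma 6.4.** *If $c_1$ is small enough and $0\le\varepsilon|\nu|_1\le n^{-0.4}$, then under $\mathbb P_\varepsilon$,*
$$\mathbb E\big(\mathbb E[\nu\cdot s^{(1)}\mid\text{data}]\big)^2\le C\eta^2d^N .$$

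*Proof.* Let $\mathcal I$ be the set of nodes at distance less than $R$ from node 1. Let $\mathcal B$ be the subgraph formed by node 1 and the edges that meet $\mathcal I$. Call the configuration *regular* if $\mathcal B$ is a tree with at most $n^{0.1}$ nodes, and each coordinate of $\sum_{i\notin\mathcal B}s^{(i)}$ is at most $2n^{0.6}$ in modulus.

The kernel is affine in $s'$, with a slope of $\ell_1$ norm at most one. In a regular configuration we therefore have, for every assignment of types to $\mathcal B$,
$$\prod_{\substack{\text{non-edges }ij\\ \text{meeting }\mathcal I}}\Big(1-\frac dn\kappa(s^{(i)},s^{(j)})\Big)=\big(1+O(n^{-0.3})\big)\prod_{i\in\mathcal I}\exp\big(-d\,(T1)(s^{(i)})\big). \tag{6.7}$$
We use this twice.

First, fix a typed rooted tree of depth at most $R$, with $v\le n^{0.1}$ nodes and $\alpha$ automorphisms. Its probability under the branching process is
$$\alpha^{-1}2^{-Nv}\prod_{\text{edges}}d\kappa\ \prod_{i\in\mathcal I}\exp\big(-d\,(T1)(s^{(i)})\big).$$
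The probability that $\mathcal B$ is isomorphic to it has an extra factor $(n-1)_{v-1}/n^{v-1}$, and the last product is replaced by the expectation of the left side of (6.7). By Hoeffding's inequality and (6.7), the ratio of the second probability to the first is at least $1-O(n^{-0.3})$.

The expected size of the branching process up to depth $R$ is at most $(1+4d)^R$, which is at most $n^{0.05}$ for small $c_1$. So the two laws are within $O(n^{-0.05})$ in total variation, and the configuration is regular with probability $1-O(n^{-0.05})$.

Second, reveal all types outside $\mathcal I$. This can only increase the quantity in the lemma. The posterior of the types in $\mathcal I$ is then proportional to the product of three factors: $\prod_{\text{edges of }\mathcal B}\kappa$, the left side of (6.7), and $\prod_{i\in\mathcal I}(1+\varepsilon Y_i\,\nu\cdot s^{(i)})$. In a regular configuration the last factor is $1+O(n^{-0.3})$. Hence the posterior is within $O(n^{-0.3})$ of the branching-process posterior in total variation.

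The quantity in the lemma is therefore at most $\Phi_R(\nu)+C|\nu|_1^2n^{-0.05}$. For small $c_1$ we have $|\nu|_1^2n^{-0.05}\le\eta^2d^N$, and Lemma 6.3 finishes the proof. ∎

*Proof of the lower bounds in Theorem 3.3.* Take $\varepsilon=c_2\eta^{-1}(nd^N)^{-1/2}$. For small $c_1$, this satisfies the hypothesis of Lemma 6.4.

The graph and the covariates have the same law under $\mathbb P_\varepsilon$ and $\mathbb P_0$. Under $\mathbb P_0$, the outcomes are independent fair signs. A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. The chain rule, Jensen's inequality and Lemma 6.4 therefore give
$$\mathrm{KL}(\mathbb P_\varepsilon\,\|\,\mathbb P_0)\le\varepsilon^2\sum_i\mathbb E\big(\mathbb E[\nu\cdot s^{(i)}\mid A,W,Y_1,\dots,Y_{i-1}]\big)^2\le Cn\varepsilon^2\eta^2d^N .$$
This is at most $1/2$ for small $c_2$.

In both models, $(G_0-H)_{WW}$ is diagonal. Its first entry is $\tfrac12-\tfrac14\langle1,\Pi1\rangle\in[\tfrac14,\tfrac12]$, and its other entries equal one. So both models belong to $\mathcal M$, and
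$$\beta_1=-\frac{\langle1,\Pi Y\rangle}{1-\langle1,\Pi1\rangle/2},\qquad\langle1,\Pi Y\rangle=\varepsilon\langle1,\Pi(\nu\cdot s)\rangle .$$
Under $\mathbb P_0$ we have $\beta_1=0$. Under $\mathbb P_\varepsilon$, Lemma 6.1 gives
$$|\beta_1|\ge c\,\varepsilon\eta\lambda^{-N}\ge c'\,n^{-1/2}(d\lambda^2)^{-N/2}.$$
Since $d\lambda^2<1$ and $N\asymp\log n/\log\log n$, the two-point inequality proves the bound for $\beta$.

In Case 1 the models lie in $\mathcal M_1$, and $\gamma=\langle\phi_1,Y\rangle-\beta_1\langle\phi_1,1\rangle/2$. The second term is absent if $p=0$. Otherwise $\beta_1$ has the opposite sign to $\langle\phi_1,Y\rangle$. Hence $|\gamma|\ge|\langle\phi_1,Y\rangle|\ge|\langle1,\Pi Y\rangle|$, while $\gamma=0$ under $\mathbb P_0$. The same bound follows. ∎

## 7. Summary and discussion

Least squares on a spectral embedding needs an average degree above $\sqrt n$ to be free of first-order bias. We have shown that the estimation problem itself needs only a constant degree. For general graphons, root-$n$ estimation is possible above the Kesten–Stigum threshold and impossible below it, in the minimax sense. For correctly specified regressions and for graphons of rank $K$, every constant degree suffices.

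Several questions remain. We have not determined the rate at $db^2=1$, or the constant in the exponent of Theorem 3.3. At fixed $d$, we do not know the smallest attainable asymptotic variance, and an estimator that uses the node data nonlinearly may improve on ours. On the practical side, one would like to replace the self-avoiding paths by nonbacktracking walks, which are much cheaper to count. Our variance bound uses the exact normalization in (5.1) and does not cover that estimator.
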